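# A Short Proof of the Risk Formula for Systems of Empirical Linear Algebraic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the exact formula for the quadratic risk of regularized solutions to a linear system whose coefficients and right-hand sides are observed with normal errors. Once the observed matrix is fixed, the error of the solution is written as a sum of pairwise orthogonal terms, and the formula follows from the Pythagorean theorem. No differentiation or integration by parts is needed. The proof covers every measurable regularizing function and any numbers of equations and unknowns.

## 1 Introduction

When the matrix and the right-hand side of a linear system are known only through noisy measurements $R$ and $\mathbf y$, the least squares solution $(R^TR)^{-1}R^T\mathbf y$ may have a very large risk. The usual remedy is to replace the inverse by a tamer function $\Gamma$ of $R^TR$. To choose this function, one has to know how the risk depends on it.

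In paper [1], A.V. Serdobolski found this dependence exactly for a normal Bayes model of fixed dimension. His proof expands the risk into traces containing the unobserved matrix. It applies Gaussian integration by parts to them repeatedly, and then eliminates the derivatives of $\Gamma$ between the resulting identities. Since $\Gamma$ is only assumed measurable, that argument also needs an approximation step. We know of no other published proof of the theorem.

The tools used below are not new. Splitting an unobserved normal quantity into a multiple of its measurement and an independent remainder is the basis of regression calibration [2]. In paper [3], B. Hassibi and B. Hochwald treat the corresponding remainder of a channel matrix as additional noise. The closest calculations known to us are in [4] and [5], where the best linear estimator for a random matrix is expressed through the covariance of such an effective noise. The final passage to eigenvalues is familiar from ridge regression [6].

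In this paper, we use the same splitting to reduce the theorem of [1] to a single application of the Pythagorean theorem. No result of the cited works is assumed, and no covariance matrix has to be formed or inverted. The only special property of normal laws that we use is that uncorrelated jointly normal variables are independent.

## 2 Optimal solution

Let $A\mathbf x=\mathbf b$ be a system of $N$ equations in $n$ unknowns, and let the data be $R=A+\delta A$ and $\mathbf y=\mathbf b+\delta\mathbf b$. Write $\mathbf v^2$ for the squared length of a vector $\mathbf v$, and $\|M\|^2=\operatorname{tr}MM^T$ for the sum of the squared entries of a matrix $M$. The risk of an estimator $\widehat{\mathbf x}$ is

$$D(\widehat{\mathbf x})=\mathbf E\,(\mathbf x-\widehat{\mathbf x})^2, \tag{1}$$

where $A$, $\delta A$, $\mathbf x$ and $\delta\mathbf b$ are all averaged over. We study the estimators

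$$\widehat{\mathbf x}=\Gamma R^T\mathbf y,\qquad \Gamma=\gamma(R^TR), \tag{2}$$

where $\gamma$ is a real Borel function on $[0,\infty)$. Thus $\Gamma$ has the same eigenvectors as $R^TR$, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $R^TR$ are replaced by $\gamma(\lambda_1),\dots,\gamma(\lambda_n)$. The class K of [1] consists of the estimators (2) for which $\gamma\ge0$ and $u(1+u)\gamma^2(u)$ is bounded. We need neither restriction, nor the condition $N\ge n$ imposed there.

Let $F$ be the expected distribution function of the eigenvalues, so that for every Borel $\varphi\ge0$

$$\int\varphi(u)\,dF(u)=\mathbf E\;n^{-1}\sum_{k=1}^n\varphi(\lambda_k).$$

THEOREM 1. *Let $a>0$ and $p,q\ge0$, and let the variables*

$$A_{ij}\sim \mathbf N(0,a/n),\quad x_j\sim \mathbf N(0,1/n),\quad \delta A_{ij}\sim \mathbf N(0,p/n),\quad \delta b_i\sim \mathbf N(0,q/n),$$

*$1\le i\le N$, $1\le j\le n$, be independent. Put*

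$$\theta=\frac a{a+p},\qquad s=\theta p+q=\frac{ap}{a+p}+q.$$

*Then every estimator (2) has the risk*

$$D(\widehat{\mathbf x})=\int\Big[\big(1-\theta u\gamma(u)\big)^2+su\gamma^2(u)\Big]\,dF(u). \tag{3}$$

The two sides may be infinite together. In the class K the integrand is bounded, and expanding the square gives formula (3) of [1].

To minimize the risk, put $\gamma_{opt}(u)=\theta/(\theta^2u+s)$. Wherever $\theta^2u+s>0$, the integrand in (3) equals

$$\frac{s}{\theta^2u+s}+u(\theta^2u+s)\big(\gamma(u)-\gamma_{opt}(u)\big)^2. \tag{4}$$

The condition $\theta^2u+s>0$ holds everywhere if $s>0$. It holds $F$-almost everywhere if $N\ge n$, since $R$ then has rank $n$ almost surely. This gives the corollary of [1].

COROLLARY. *Let $s>0$ or $N\ge n$. Among the estimators (2), the least risk is attained by*

$$\widehat{\mathbf x}_{opt}=\theta\,(\theta^2R^TR+sI)^{-1}R^T\mathbf y,\qquad\text{with}\qquad D(\widehat{\mathbf x}_{opt})=\int\frac{s}{\theta^2u+s}\,dF(u).$$

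*For $s>0$ this estimator belongs to* K.

## 3 Discussion

The proof explains both constants. Given $R$, the mean of the true matrix is $\theta R$. The remainder $A-\theta R$ acts on $\mathbf x$ as extra noise and raises the noise level from $q$ to $s$. The optimal estimator is the ordinary ridge solution for the matrix $\theta R$, which accounts for the extension coefficient $1/\theta$ found in [1].

Since $\gamma$ is never differentiated, discontinuous rules such as spectral truncation need no separate treatment. The same is true of least squares, $\gamma(u)=1/u$ for $u>0$. This rule is listed in [1] as a member of K, although $u(1+u)\gamma^2(u)$ is unbounded near zero. Theorem 1 as stated here covers it.

Identity (5) below does not use the special form of the matrix $B=\Gamma R^T$. It therefore shows, for $s>0$, that $\widehat{\mathbf x}_{opt}=B_0\mathbf y$ is optimal among all estimators $B(R)\mathbf y$ with measurable $B$. Indeed, $B_0=\theta(\theta^2R^TR+sI)^{-1}R^T$ satisfies $\theta(I-\theta B_0R)R^T=sB_0$. Hence replacing $B_0$ by $B_0+H$ adds $n^{-1}(\theta^2\|HR\|^2+s\|H\|^2)\ge 0$ to the right-hand side of (5).

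## Proof of Theorem 1

Put $Z=A-\theta R$. The pairs $(Z_{ij},R_{ij})$ are centered, jointly normal and independent of one another, and

$$\mathbf E\,Z_{ij}R_{ij}=\frac{a-\theta(a+p)}n=0,\qquad \mathbf E\,Z_{ij}^2=\mathbf E\,Z_{ij}A_{ij}=\frac{a-\theta a}{n}=\frac{\theta p}n.$$

Hence the matrix $R$ and all the scalars $Z_{ij}$, $x_j$, $\delta b_i$ are mutually independent.

Fix $R$ and write $B=\Gamma R^T$. Since $\mathbf y=\theta R\mathbf x+Z\mathbf x+\delta\mathbf b$, we have

$$\mathbf x-\widehat{\mathbf x}=(I-\theta BR)\,\mathbf x-BZ\mathbf x-B\,\delta\mathbf b .$$

This is a linear combination of the scalars $x_j$, $Z_{ij}x_j$ and $\delta b_i$ with constant vector coefficients. The coefficient of $x_j$ is the $j$th column of $I-\theta BR$. The coefficient of $\delta b_i$, and of each of the $n$ scalars $Z_{i1}x_1,\dots,Z_{in}x_n$, is the $i$th column of $-B$.

These scalars are pairwise orthogonal, because in the product of two different ones some independent centered factor occurs exactly once. The mean squares of $x_j$, $Z_{ij}x_j$ and $\delta b_i$ are $1/n$, $\theta p/n^2$ and $q/n$. By the Pythagorean theorem,

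$$\mathbf E\big[(\mathbf x-\widehat{\mathbf x})^2\mid R\big]=\frac1n\|I-\theta BR\|^2+\frac{\theta p+q}{n}\,\|B\|^2. \tag{5}$$

The symmetric matrices $I-\theta BR=I-\theta\,\Gamma R^TR$ and $BB^T=\Gamma R^TR\,\Gamma$ have the eigenvalues $1-\theta\lambda_k\gamma(\lambda_k)$ and $\lambda_k\gamma^2(\lambda_k)$. So (5) equals

$$\frac1n\sum_{k=1}^n\Big[\big(1-\theta\lambda_k\gamma(\lambda_k)\big)^2+s\lambda_k\gamma^2(\lambda_k)\Big].$$

Averaging this non-negative quantity over $R$ gives (3). ∎
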